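# IBM Model 3 with Uniform Distortion Can Be Hard on Its Own Sentences If and Only If One-Way Functions Exist in Nonuniform NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji proved that the basic computations of IBM Model 3 are intractable in the worst case. Their results leave open the possibility that approximate inference is easy on sentences that the model itself generates. We characterize this possibility exactly for Model 3 with uniform distortion and no null word. Consider Expectation Evaluation, Conditional Probability, and Exact Decoding over a list of candidates. For each task, there are parameter tables that make it hard to approximate on model-generated sentences if and only if one-way functions exist in $\mathbf{NC}^1$, with circuits nonuniform throughout. These hard tables use fertilities up to $l^{\varepsilon}$, where $l$ is the length of the English sentence and $\varepsilon>0$ is arbitrary. If learning parity with constant noise is hard, all three tasks remain hard on average with fertilities bounded by an absolute constant.

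## 1 Introduction

The IBM models (Brown et al., 1993) describe a French sentence $\mathbf f=f_1\dots f_m$ as the result of a random process applied to an English sentence $\mathbf e=e_1\dots e_l$. In Model 3, each word $e_i$ independently draws a *fertility* $\phi_i$ from $\mathtt n(\cdot|e_i)$. It then draws $\phi_i$ French words independently from the *lexicon* $\mathtt t(\cdot|e_i)$. A *distortion* model assigns positions to these words, and the *alignment* $\mathbf a$ records that $f_j$ came from $e_{a_j}$.

In this paper the distortion is uniform, $\mathtt d(j|i,m,l)=1/m$, and the null word produces nothing. This isolates the effect of fertility. Model 3 may assign two words the same position. When it does, we redraw the positions until they are distinct, which gives the distribution $Q$ in Table 1.

$$Q(\mathbf f,\mathbf a|\mathbf e)=\frac1{m!}\prod_{i=1}^l \mathtt n(\phi_i|e_i)\,\phi_i!\prod_{j=1}^m\mathtt t(f_j|e_{a_j}),\qquad P(\mathbf f,\mathbf a|\mathbf e)=\frac{m!}{m^m}\,Q(\mathbf f,\mathbf a|\mathbf e)$$

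Table 1: The generating distribution $Q$ and the Model 3 score $P$

The factor $m!/m^m$ is known once $\mathbf f$ is given. The following tasks are therefore the same for $P$ and $Q$.

- **Expectation Evaluation.** Given $(\mathbf f,\mathbf e)$, compute the posterior counts used by the EM algorithm.
- **Conditional Probability.** Given $(\mathbf f,\mathbf e)$, compute $P(\mathbf f|\mathbf e)$.
- **Exact Decoding.** Given $\mathbf f$, find the English sentence of largest posterior probability.

Knight (1999) proved that decoding is $\mathbf{NP}$-hard. Udupa and Maji (2006) proved that all three tasks are $\#\mathbf P$-hard for Model 3, and asked for approximation algorithms with guarantees. Their reductions use the permanent, which can be approximated in polynomial time (Jerrum et al., 2004), as can a much larger class of sums with log-concave weights (Chen and Liu, 2026). Their reductions also choose the French sentence. A user of the model needs only approximate answers, and needs them only on most sentences that the model describes. We ask whether an efficient algorithm can always provide that much.

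We prove the following, for tables whose size is polynomial in a parameter $n$.

1. If one-way functions exist in $\mathbf{NC}^1$, there are tables and two English sentences, differing in one word, whose French translations have almost disjoint distributions. Yet no efficient decoder tells the two apart much better than a coin toss. Every other word has fertility $0$ or $\Phi$ with equal probability, where $\Phi\le l^\varepsilon$.
2. Under the same assumption, each of the three tasks has tables on which every efficient algorithm makes a constant error on a constant fraction of the generated sentences.
3. The assumption is necessary. Even inverse-polynomial average-case hardness of one task, on any sequence of tables, yields a one-way function in $\mathbf{NC}^1$.
4. If learning parity with noise is hard, statement 2 holds for randomly constructed tables in which fertilities and numbers of translations per word are bounded by an absolute constant.

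One-way functions in $\mathbf{NC}^1$ follow from the usual assumptions on factoring, discrete logarithms or lattices (Applebaum et al., 2006). Our results do not cover Viterbi Alignment or Relaxed Decoding.

The closest earlier work lies outside translation. Inference in topic models is hard in the worst case (Sontag and Roy, 2011), and is possible on generated documents under conditions on the parameters (Arora et al., 2016). Gupta et al. (2024) derive average-case hardness of posterior sampling by building a one-way function into the prior. Additive randomized encodings (Halevi et al., 2023) evaluate a function by summing or shuffling the messages of several parties, and Bitansky et al. (2025) show that statistically secure ones exist for all functions. Those parties may run arbitrary local computations. The words of Model 3 cannot: they are independent, and each only chooses how many independent samples to emit. We obtain computation from the variance of these samples.

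Section 2 defines the problems and states the results we borrow. Section 3 contains the proofs. Section 4 discusses their meaning and limits, and Section 5 concludes.

## 2 Problem Definition

All objects are sequences indexed by $n$. *Efficient* means computable by nonuniform randomized circuits of size polynomial in $n$. *Distance* means total variation distance. Two distributions have *advantage at most* $\eta$ if the acceptance probabilities of every efficient test on them differ by at most $\eta$ for all large $n$. They are *indistinguishable* if the advantage is at most $n^{-c}$ for every constant $c$.

We use four standard estimates.

- **(E1)** Shifting the uniform distribution on $K$ consecutive integers by $j$ moves it by distance at most $|j|/K$.
- **(E2)** Shifting $\mathrm{Bin}(L,\frac12)$ by $j$ moves it by distance $O(|j|/\sqrt L)$.
- **(E3)** A Bernoulli and a Poisson variable, both of mean $p$, are within distance $p^2$. Two Poisson variables are within the difference of their means.
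- **(E4)** The sum of $\mathrm{Poi}(\Lambda)$ and an independent uniform number in $[-\frac12,\frac12]$ is within $O(\Lambda^{-1/2})$ of $\mathcal N(\Lambda,\Lambda)$. Two Gaussians with equal means and variance ratio $1+\eta$ are within $O(\eta)$.

### 2.1 COUNT-3, PROBABILITY-3 and E-DECODING-3

A *source* consists of normalized rational tables $\mathtt n$ and $\mathtt t$ and a list of English sentences with probabilities $P(\mathbf e)$. All are written out in polynomial size, so fertilities are polynomially bounded. An input is generated by drawing $\mathbf e$ from the list and then $\mathbf f$ from $Q(\cdot|\mathbf e)$. We measure the error of an answer as follows.

- For COUNT-3 it is the largest additive error in a posterior lexicon, distortion or fertility count. For example, the fertility count is
$$c(\phi|e;\mathbf f,\mathbf e)=\sum_{\mathbf a}P(\mathbf a|\mathbf f,\mathbf e)\sum_i\delta(\phi,\phi_i)\,\delta(e,e_i).$$
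- For PROBABILITY-3 it is the additive error in $\ln P(\mathbf f|\mathbf e)$.
- For E-DECODING-3, which sees only $\mathbf f$, the error of the answer $\hat{\mathbf e}$ is $\max_{\mathbf e'}P(\mathbf e'|\mathbf f)-P(\hat{\mathbf e}|\mathbf f)$.

A problem is *$\varepsilon$-hard* on a source if every efficient algorithm, for all large $n$, has error at least $\varepsilon$ with probability at least $\varepsilon$.

### 2.2 Test Pairs

A *test pair* consists of tables and two English sentences $\mathbf e^{(0)},\mathbf e^{(1)}$ that differ only in their first word. That word has fertility $0$ in $\mathbf e^{(0)}$ and a fixed positive fertility in $\mathbf e^{(1)}$. The distance and advantage of the pair are those of $Q_0=Q(\cdot|\mathbf e^{(0)})$ and $Q_1=Q(\cdot|\mathbf e^{(1)})$. We seek large distance and small advantage, as in Goldreich (1990).

In Section 3.5 the tables are themselves random. They are then given to the algorithm with its input, and all probabilities and distances include their choice.

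### 2.3 One-Way Functions

A function on polynomially many bits is *one-way* if every efficient algorithm, given its value on a uniform input, finds a preimage with probability $n^{-\omega(1)}$. It is *weakly one-way* if, for some $c$, every efficient algorithm fails with probability at least $n^{-c}$ for all large $n$. We write $\mathbf{NC}^1$ for nonuniform circuits of polynomial size, bounded fan-in and logarithmic depth.

**Fact 1** (Yao, 1982) *Polynomially many parallel copies of a weakly one-way function form a one-way function.*

**Fact 2** (Haitner et al., 2013) *A one-way function in $\mathbf{NC}^1$ yields a pseudorandom generator in $\mathbf{NC}^1$, that is, a length-increasing function whose output is indistinguishable from uniform.* By taking $n$ copies, we may assume that it adds at least $n$ bits.

**Fact 3** (Applebaum et al., 2006) *For every $g_0\in\mathbf{NC}^1$ there is a polynomial-size function $g(x,r)$, each of whose output bits depends on at most four input bits, with two properties. The value $g(x,r)$ determines $g_0(x)$. For uniform $r$, the distribution of $g(x,r)$ can be sampled efficiently from $g_0(x)$.*

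### 2.4 LPN

Let $M=10^4n$. Let $A\in\mathbb F_2^{M\times n}$ and $s\in\mathbb F_2^n$ be uniform, and let $\nu\in\mathbb F_2^M$ have independent Bernoulli entries of mean $1/100$. The *learning parity with noise* (LPN) assumption says that $(A,As+\nu)$ is indistinguishable from uniform (Blum et al., 1993).

### 2.5 Schemes

Our main reduction passes through an intermediate object. A *scheme* has a secret bit $S$ and further hidden bits, which are uniform and independent. A *form* is a linear combination of all these bits with nonnegative integer coefficients. A scheme has two kinds of output.

- A *residue* outputs a form modulo $16$.
- A *gate* has a control form $\alpha$, an integer threshold $\theta\ge0$ and a form $\beta$. It always outputs $\alpha$. If $\alpha\le\theta$, it also discloses $\beta\bmod2$.

A scheme has *polynomial size* if its numbers of bits and outputs, its coefficients and its thresholds are polynomially bounded. Its distance and advantage are those of its outputs for $S=0$ and $S=1$.

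A pair of distributions $(Y_0,Y_1)$ *realizes* $(Z_0,Z_1)$ with error $\eta$ if there are two randomized maps, not depending on $S$, as follows. An efficient map sends $Z_S$ to within $\eta$ of $Y_S$, and an arbitrary map sends $Y_S$ to within $\eta$ of $Z_S$. Passing from $Z$ to $Y$ then loses at most $2\eta$ in distance and adds at most $2\eta$ to the advantage. Realizations compose, and their errors add.

## 3 Main Results

We first reduce all three problems to the construction of a test pair. We then turn a one-way function into a scheme and the scheme into a test pair, and prove the converse. Bounded fertility needs a different construction and comes last.

### 3.1 From Test Pairs to the Three Problems

**Lemma 1** *If a test pair has distance at least $1/2$ and advantage at most $1/10$, each of the three problems is $1/40$-hard on some source with the same maximum fertility.*

**Proof:** Add an English word that behaves like the first word of $\mathbf e^{(1)}$ with probability $p$ and produces nothing otherwise. Putting it first gives a sentence $\mathbf e^{(p)}$ with French distribution $Q_p=(1-p)Q_0+pQ_1$.

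Let $\Delta=(Q_1-Q_0)/(Q_1+Q_0)$, a function of $\mathbf f$. Under $Q_{1/2}$ we have $\mathbb E|\Delta|\ge1/2$. Every efficient guess $\sigma(\mathbf f)\in\{\pm1\}$ has $\mathbb E[\sigma\Delta]\le1/10$. Subtracting gives $\mathbb E[|\Delta|\,\mathbf 1_{\sigma\Delta<0}]\ge1/5$. Since $|\Delta|\le1$,

$$\Pr\big[\sigma\Delta<0\text{ and }|\Delta|\ge1/10\big]\ge1/10.\tag{1}$$

For E-DECODING-3, let $\mathbf e^{(0)}$ and $\mathbf e^{(1)}$ be equally likely, and let $\sigma$ be the decoder's choice. On the event in (1) its error is $|\Delta|$.

For COUNT-3, use the single sentence $\mathbf e^{(1/2)}$. The count of the positive fertility of its first word is $(1+\Delta)/2$. Obtain $\sigma$ by comparing the estimate with $1/2$. On the event in (1) the error is at least $1/20$.

For PROBABILITY-3, let $\mathbf e^{(1/4)}$ and $\mathbf e^{(3/4)}$ be equally likely. The quantity
$$\ln\frac{Q_{3/4}}{Q_{1/4}}=\ln\frac{2+\Delta}{2-\Delta}$$
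has the sign of $\Delta$ and magnitude at least $|\Delta|$. Obtain $\sigma$ by comparing the two estimates. On the event in (1), one of them has error at least $1/20$. Both $Q_{1/4}$ and $Q_{3/4}$ are at least $Q_{1/2}/2$ pointwise, so this error occurs with probability at least $1/40$ under the source. ■

### 3.2 From One-Way Functions to Schemes

Gates are monotone: raising a hidden bit can close a gate but cannot open one. We obtain negation by conditioning on the total weight of a set of bits, as in the slice functions of Berkowitz (1982). The gates then serve for conditional disclosure of secrets (Gertner et al., 2000).

**Lemma 2** *Let $g$ have $p\ge4$ input bits and $J/15$ output bits, each depending on at most four inputs. Let $K$ be a power of two, and let $b\ge b_0:=p+J\log_2(2K)$ be even. There is a scheme without a secret, called a block, of size polynomial in $b$ and $K$. It has $b$ core bits, which include an input $w$ for $g$. Their sum $W$ is determined by the outputs, and:*

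1. *If $W\le b/2$, the outputs determine $g(w)$.*
2. *Given $W=b/2$, the joint distribution of $w$ and the outputs is within $b_0^2/b+2J/K$ of $(w',\mathrm{Sim}(g(w')))$, where $w'$ is uniform and $\mathrm{Sim}$ is efficient.*

**Proof:** For each output $o$ of $g$, fix four input positions that determine it. An *index* is a pair $j=(o,U)$, where $U$ is a nonempty subset of these positions. There are $J$ indices. Let $\chi_j\in\{0,1\}$ be the parity of $w$ on $U$. The Fourier coefficients of $g_o$ are multiples of $1/16$, so there are integers $c_j$ with

$$8g_o(w)=8g_o(0)+\sum_{j=(o,U)}c_j\chi_j.\tag{2}$$

For each $j$, form a uniform $\rho_j\in\{0,\dots,2K-1\}$ from fresh bits, and let $z_j$ be its lowest bit. Put
$$\delta_j=\rho_j+\sum_{u\in U}w_u .$$
Then $\chi_j=z_j$ if $\delta_j$ is even, and $\chi_j=1-z_j$ if it is odd. The core consists of $w$, the bits of all $\rho_j$, and $b-b_0$ padding bits.

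For each $j$ take a mask $\mu_j$. For each $j$ and each $0\le d\le2K+3$ take two keys $\kappa_{jd},\kappa'_{jd}$. Each mask and key is a uniform element of $\mathbb Z_{16}$ made of four fresh bits. The outputs are:

- the residues $\mu_j+(-1)^dc_jz_j+\kappa_{jd}+\kappa'_{jd}$, with coefficients reduced modulo $16$;
- for each $o$, the residue $\sum_{j=(o,U)}\mu_j$;
- gates disclosing the bits of $\kappa_{jd}$ if $\delta_j\le d$;
- gates disclosing the bits of $\kappa'_{jd}$ if $KW-\delta_j\le Kb/2-d$.

Every coefficient of $\delta_j$ is at most $K$, so $KW-\delta_j$ is a form. The controls determine $W$.

Suppose $W\le b/2$. Both keys with $d=\delta_j$ are disclosed. We learn $\mu_j+(-1)^dc_jz_j$, and hence $\mu_j+c_j\chi_j$ modulo $16$. Summing over the indices of $o$ and removing the masks gives $g_o(w)$ by (2).

Suppose $W=b/2$, and fix the core bits. The key $\kappa_{jd}$ is disclosed exactly when $d\ge\delta_j$, and $\kappa'_{jd}$ exactly when $d\le\delta_j$. Each residue with $d\ne\delta_j$ thus contains an undisclosed key used in no other residue, and is uniform and independent of the other outputs. The disclosed keys and the values $\mu_j+c_j\chi_j$ are uniform and independent. Together with $g(w)$ they determine the remaining residues. So the outputs can be sampled from $g(w)$ and the $\delta_j$.

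Given $W=b/2$, the $b_0$ bits of $(w,\rho)$ are drawn without replacement from a balanced urn. They are within $b_0^2/b$ of uniform. For uniform bits, (E1) shows that $(w,\delta)$ is within $2J/K$ of $(w,\rho)$. The simulator therefore draws each $\delta_j$ uniformly from $\{0,\dots,2K-1\}$. ■

A block rarely has $W=b/2$, and it may leak $w$ when $W<b/2$. Secret sharing removes both defects.

**Lemma 3** *If one-way functions exist in $\mathbf{NC}^1$, then for every $c$ there is a polynomial-size scheme with distance $1-2^{-\Omega(n)}$ and advantage at most $n^{-c}$.*

**Proof:** Encode $s\in\{0,1\}^n$ bit by bit. Represent $0$ by an output of the generator of Fact 2, and $1$ by a uniform string of the same length. Apply Fact 3 to this encoding. We obtain a function $g(w)$ of locality four, where $w$ consists of $s$ and the random bits. For uniform $w$:

- $g(w)$ determines $s$, except with probability $n2^{-n}$;
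- $(s,g(w))$ is indistinguishable from $(s',g(w))$, where $s'$ is uniform and independent.

Put $b_1=p+Jn$. Choose polynomially bounded parameters with $b$ even, $\sqrt b\ge n^{c+2}b_1^2$, and $K\ge Jn^{c+2}\sqrt b$ a power of two. For large $n$ we have $b_0\le b_1$, so the error in Lemma 2 is at most $\eta=3n^{-c-2}/\sqrt b$.

Take $T=nb$ independent blocks, and let $s_i$ be the string $s$ of block $i$. Call the block *light*, *balanced* or *heavy* according as $W_i$ is below, equal to or above $b/2$. Let $\pi_-$ and $\pi_0$ be the first two probabilities. Then $1/\sqrt{2b}\le\pi_0\le1/\sqrt b$. Set $\tau=\lfloor(\pi_-+\pi_0/2)T\rfloor$. By Hoeffding's inequality, with probability at least $1-2e^{-n/4}$,

$$\#\text{light}\le\tau<\#\text{light}+\#\text{balanced}.\tag{3}$$

Following Shamir (1979), take a random polynomial over $\mathbb F_{2^n}$ of degree at most $\tau$ with constant term $S$. Let the shares $\sigma_1,\dots,\sigma_T$ be its values at distinct nonzero points. Any $\tau$ shares are independent of $S$, and any $\tau+1$ determine it. Each bit of a share is a parity of $S$ and the random coefficient bits. We may therefore add gates that disclose $\sigma_i+s_i\in\mathbb F_{2^n}$ if $W_i\le b/2$.

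Every light or balanced block determines its value of $g$. Except with total probability $Tn2^{-n}$, it therefore determines $s_i$ and $\sigma_i$. By (3), this recovers $S$ and proves the distance bound.

For the advantage, condition on weights $W_i$ that satisfy (3). The blocks remain independent. Replace each balanced block by its simulation. Averaged over the weights, this costs at most $\pi_0T\eta\le3n^{-c-1}$ for each value of $S$. Next replace the strings $\sigma_i+s_i$ of the balanced blocks by uniform strings, one at a time. Each replacement is indistinguishable by the second property of $g$.

Heavy blocks disclose no share. What remains involves only the at most $\tau$ shares of the light blocks, and is independent of $S$. The advantage is at most $6n^{-c-1}+n^{-\omega(1)}$. ■

### 3.3 From Schemes to Model 3

Active English words raise both the mean and the variance of a French word's count. We let the control of a gate set the variance. We then send the gate's bit in a code that becomes unreadable once the variance passes a threshold. The next lemma is the random coding argument for the wiretap channel (Wyner, 1975), in the form we need.

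**Lemma 4** *Let $\theta$ and $h$ be polynomially bounded integers with $0\le\theta<h^2$. There are polynomially bounded $N,k$ and vectors $u_0,\dots,u_k\in\mathbb F_2^N$ with the following property. For a bit $\beta$, uniform bits $\xi_j$ and a standard Gaussian vector $G$, put*
$$c=\beta u_0+\sum_{j=1}^k\xi_ju_j\in\mathbb F_2^N,\qquad y=c+\sqrt{1+\alpha/h^2}\;G\bmod 2 .$$
*For integers $0\le\alpha\le\theta$, the bit $\beta$ can be recovered from $(\alpha,y)$ with error $2^{-\Omega(n)}$. For integers $\theta<\alpha\le h^2$, the vector $y$ is within $2^{-\Omega(n)}$ of the distribution it would have for uniform $c$.*

**Proof:** Let $p_v$ be the density of $\mathcal N(0,v)$ modulo $2$, and let $\bar p_v(z)=(p_v(z)+p_v(z+1))/2$. Put $I(v)=\int p_v\log_2(p_v/\bar p_v)$. Both densities solve the heat equation $\partial_vp=\frac12\partial_z^2p$. Integration by parts gives
$$I'(v)=-\frac1{2\ln2}\int p_v\,\big(\partial_z\ln(p_v/\bar p_v)\big)^2 .$$
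This is continuous, and it is negative because $p_v\ne\bar p_v$. Hence $I'\le-c_0$ on $[1,2]$ for an absolute constant $c_0>0$.

Write $I_\alpha=I(1+\alpha/h^2)$. Set $\gamma=c_0/(6h^2)$ and $N=\lceil n/\gamma^2\rceil$. Since $I_\theta-I_{\theta+1}\ge6\gamma$, we can choose $k$ with
$$N(I_{\theta+1}+2\gamma)\le k\le N(I_\theta-2\gamma)-1.$$
Choose the $u_j$ uniformly at random. Fix $\alpha$, let $v=1+\alpha/h^2$, and define
$$R(c',y)=\prod_{i=1}^N\frac{p_v(y_i-c'_i)}{\bar p_v(y_i)}.$$
For every $y$, the mean of $R(c',y)$ over uniform $c'$ is $1$. For the transmitted word $c$, $\log_2R(c,y)$ is a sum of $N$ independent bounded variables of mean $I_\alpha$. It lies within $\gamma N$ of $NI_\alpha$ except with probability $\zeta=2^{-\Omega(n)}$.

Let $\alpha\le\theta$. The transmitted word has $R\ge2^{k+1+\gamma N}$ except with probability $\zeta$. The word of any other message $(\beta',\xi')$ differs from it by a uniform vector independent of the noise. By Markov's inequality and a union bound, some other message reaches this value with probability at most $2^{-\gamma N}$.

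Let $\alpha>\theta$, and fix $\beta$. The density of $y$ relative to $\bar p_v^{\otimes N}$ is $F(y)=2^{-k}\sum_\xi R(c_\xi,y)$. Add one uniform vector of $\mathbb F_2^N$ to all the words $c_\xi$. This preserves the distance from $\bar p_v^{\otimes N}$, and makes the words uniform and pairwise independent.

Split $F$ according to whether $R(c_\xi,y)>2^{k-\gamma N}$. The large terms have expected total mass at most $\zeta$. The sum of the small terms has variance at most $2^{-k}2^{k-\gamma N}$ at each $y$. Thus $\mathbb E\|F-1\|_1\le2\zeta+2^{-\gamma N/2}$.

The sum of the errors over all $\alpha$ and $\beta$ has expectation $2^{-\Omega(n)}$, so one choice of the $u_j$ serves them all. ■

**Lemma 5** *For all constants $c,\varepsilon>0$, every polynomial-size scheme is realized with error $n^{-c}$ by a polynomial-size test pair. The first word of $\mathbf e^{(S)}$ has fertility $S\Phi$, all other words have $\mathtt n(0|e)=\mathtt n(\Phi|e)=1/2$, and $\Phi\le l^\varepsilon$.*

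**Proof:** We compose four realizations. Each introduces parameters that are sufficiently large polynomials in the earlier ones, so that its error is at most $n^{-c}/4$. The efficient maps sample real numbers to exponentially small error.

*Step 1: removing residues.* Replace the residue $\alpha\bmod16$ by a gate with control $\alpha+16\rho$ and nothing to disclose. Here $\rho$ is uniform on $\{0,\dots,K_1-1\}$, made of fresh bits, with $K_1$ a power of two. The control determines the residue. By (E1), it is within $(\max\alpha)/K_1$ of $(\alpha\bmod16)+16\rho$.

*Step 2: removing gates.* Choose $h$ with $h^2$ larger than all controls and thresholds. Replace each gate by its control $\alpha$ and the vector $y$ of Lemma 4, sent for the bit $\beta\bmod2$ with fresh $\xi$ and $G$. If the gate is open, its bit can be recovered, and $y$ can be sampled from that bit and $\alpha$. If it is closed, $y$ can be sampled from $\alpha$ alone.

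Each coordinate $c_i$ is the parity of a form $\beta_i$. Put $\beta_i'=\beta_i+2\rho_i$, with a fresh uniform $\rho_i\in\{0,\dots,K_2-1\}$. In place of $y_i$, output the real number

$$\beta'_i+\sqrt{1+\alpha/h^2}\;G_i.\tag{4}$$

It equals $y_i+2(\rho_i+j_i)$, where the integer $j_i$ does not depend on $\rho_i$ and has polynomially bounded expected magnitude. So (4) determines $y_i$, and by (E1) it can be simulated as $y_i+2\rho_i$.

*Step 3: Poisson counts.* Replace each control $\alpha$ by a Poisson count of mean $q\alpha$. By Chebyshev's inequality, rounding recovers $\alpha$ with error $O(h^2/q)$. Replace (4) by a Poisson count $Y$ of mean
$$q^2(h^2+\alpha)+qh\beta_i'.$$
Add uniform noise in $[-\frac12,\frac12]$ to $Y$, subtract $q^2(h^2+\alpha)$, and divide by $qh$. By (E4), the result is within $O(1/q)$ of a Gaussian with mean $\beta'_i$ and variance $1+\alpha/h^2+\beta'_i/(qh)$. It is therefore within $O((1+\max\beta_i')/q)$ of (4). Inverting the affine map and rounding gives the other direction.

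*Step 4: words.* We now have $l_0$ hidden bits $x_i$, with $x_1=S$. Given these bits, the outputs are independent Poisson counts $Y_f$ with means
$$\lambda_f+\sum_i\lambda_{if}x_i .$$
All coefficients are nonnegative integers. Let $\Lambda$ be their total.

Create a French word $f$ for each count, and one filler word. Create an English word $e_i$ for each bit, with $\mathtt t(f|e_i)=\lambda_{if}/\Phi$. Its fertility is $\Phi x_i$. Add $L$ English words with $\mathtt t(f|e)=2\lambda_f/(L\Phi)$. In every row of the lexicon, the remaining probability goes to the filler.

Let $B\sim\mathrm{Bin}(L,\frac12)$ be the number of additional words that are active. Condition on $x$ and $B$, and apply (E3) to each emitted token. The non-filler counts are within $(l_0+4)\Lambda^2/\Phi$ of independent Poisson counts with means $2B\lambda_f/L+\sum_i\lambda_{if}x_i$. Replacing $2B/L$ by $1$ costs at most $\Lambda/\sqrt L$ on average, and makes these counts independent of $B$. The length of the French sentence is $\Phi(B+\sum_ix_i)$. By (E2), replacing it by $\Phi B$ costs $O(l_0/\sqrt L)$.

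Thus $\mathbf f$ can be simulated from the $Y_f$ by drawing $B$, adding fillers up to length $\Phi B$, and shuffling. Counting words gives the other direction. Choose $\Phi$ large, and then choose $L\ge\Phi^{1/\varepsilon}$ large. ■

### 3.4 The Converse

We use the hashing method of Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990), and check that it stays within $\mathbf{NC}^1$.

**Lemma 6** *If one of the three problems is $n^{-c}$-hard on some source, then one-way functions exist in $\mathbf{NC}^1$.*

**Proof:** We sample the source from a string $u$ of $r$ uniform bits. In parallel, draw a sentence from the list and, for every word of every listed sentence, a fertility and the maximum possible number of French tokens. Each draw compares an $n$-bit number with fixed thresholds. Then select the tokens that are used and count them. Comparison, selection and counting are in $\mathbf{NC}^1$.

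Let $y(u)$ be the resulting vector of French counts. For COUNT-3 and PROBABILITY-3, include $\mathbf e$ in $y(u)$ as well. The sampler has error $2^{-\Omega(n)}$. By Markov's inequality, outside a set of $y$ of probability $2^{-\Omega(n)}$, it gives the probability of $y$ with relative error $2^{-\Omega(n)}$, and the posterior given $y$ within distance $2^{-\Omega(n)}$.

Let $r'\ge r+n$ be a polynomially bounded power of two. For an affine map $H:\mathbb F_2^r\to\mathbb F_2^{r'}$ and $1\le i\le r'$, let $H_i(u)$ be the first $i$ bits of $H(u)$. The function
$$F(u,H,i)=(y(u),H,i,H_i(u))$$
is in $\mathbf{NC}^1$. By Fact 1 it suffices to show that $F$ is weakly one-way. Suppose it is not, and let $\eta$ be a small inverse polynomial. For infinitely many $n$, some efficient inverter fails with probability at most $\eta^2/r'$. With probability at least $1-\eta$ over $y$, it then fails with probability at most $\eta$ at every level $i$. Fix such a $y$, and let $N_y$ be its number of preimages.

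A *trial at level $i$* runs the inverter on $(y,H,i,z)$ for uniform $H$ and $z$. It succeeds if it returns a valid preimage. Each $u$ is returned with probability at most $2^{-i}$, so the success probability satisfies $\pi_i\le N_y2^{-i}$.

Consider the level with $\eta/2<N_y2^{-i}\le\eta$. A given preimage of $y$ collides with another under $H_i$ with probability at most $\eta$. At this level, therefore,
$$\pi_i\ge(1-2\eta)N_y2^{-i}.$$

Obtain estimates $\hat\pi_i$ of all $\pi_i$ within $\eta^2$ by repeated trials. Among the levels with $\hat\pi_i\ge\eta/4$, choose one that maximizes $2^i\hat\pi_i$. The two bounds show that this maximum is $(1\pm O(\eta))N_y$. They also show that a successful trial at the chosen level returns a preimage within $O(\eta)$ of uniform. Such a trial occurs with probability $\Omega(\eta)$.

The estimate of $N_y2^{-r}$, divided by $P(\mathbf e)$ and by the number of orderings of the French words, estimates $Q(\mathbf f|\mathbf e)$. This solves PROBABILITY-3. A uniform preimage gives a posterior sample of $\mathbf e$ and of the tokens of each English word. Matching these tokens at random to the equal words of $\mathbf f$ gives a posterior alignment. Averaging over samples solves COUNT-3, and taking the most frequent sentence solves E-DECODING-3.

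Errors and failure probabilities are at most $\eta$ times a fixed polynomial. For small enough $\eta$, this contradicts $n^{-c}$-hardness. ■

Lemmas 3 and 5 give (a) $\Rightarrow$ (b) below. Lemma 1 gives (b) $\Rightarrow$ (c), the implication (c) $\Rightarrow$ (d) is immediate, and Lemma 6 gives (d) $\Rightarrow$ (a).

**Theorem 1** *For Model 3 with uniform distortion and no null word, and with nonuniform circuits throughout, the following are equivalent.*

*(a) One-way functions exist in $\mathbf{NC}^1$.*

*(b) For all $c,\varepsilon>0$ there is a polynomial-size test pair with distance at least $1-n^{-c}$ and advantage at most $n^{-c}$. Its maximum fertility is $\Phi\le l^\varepsilon$, and every word but the first has fertility $0$ or $\Phi$ with equal probability.*

*(c) Each of COUNT-3, PROBABILITY-3 and E-DECODING-3 is $1/40$-hard on some source.*

*(d) For some $c$, one of these problems is $n^{-c}$-hard on some source.*

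### 3.5 Bounded Fertility

Lemma 5 makes its errors small by increasing $\Phi$. With constant $\Phi$, a word may both garble its hidden bit and leak it. We correct the garbling with an expander. We remove the leak exactly, by placing the zeros of the generating function of the fertility distribution.

**Lemma 7** *Fix $D$ and $\varepsilon_0>0$. For every sufficiently large even $q$ there is a $\Phi$ such that, for each $1\le D'\le D$, some fertility distribution on $\{0,\dots,\Phi\}$ has the following property. If a word has this distribution and a uniform lexicon on $D'$ French words, its count vector $X$ satisfies:*

1. *$\mathbb E\,e^{2\pi\mathrm i\langle\chi,X\rangle/q}=0$ for all $\chi\in\{0,\pm1\}^{D'}$ with odd coordinate sum.*
2. *With probability at least $1-\varepsilon_0$, there is a bit $x$ such that every coordinate of $X$ is within $q/300$ of $xq/2$ modulo $q$.*

**Proof:** Put $\vartheta=2\pi/q$, $\lambda=\pi/\sin\vartheta$ and $c_k=e^{k\lambda(1-\cos\vartheta)}$. Consider the probability generating function
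$$N(z)=\prod_{k\le D',\ k\text{ odd}}\frac{1+c_ke^{D'\lambda(z-1)}}{1+c_k}.$$
Let $\chi$ have odd sum $b$ and $k$ nonzero coordinates. Then $k$ is odd too. The expectation in property 1 is $N(z_\chi)$, where
$$z_\chi=1+\frac{k(\cos\vartheta-1)+\mathrm i\,b\sin\vartheta}{D'}.$$
Since $e^{D'\lambda(z_\chi-1)}=e^{\mathrm i\pi b}/c_k=-1/c_k$, the factor for $k$ vanishes.

Under $N$, the fertility is Poisson with mean $D'\lambda T$, where $T\le D$ is a sum of independent Bernoulli variables. Given $T$, each coordinate of $X$ is Poisson with mean $\lambda T$. Also $\lambda=q/2+O(1/q)$. By Chebyshev's inequality, the event in property 2 holds with $x=T\bmod2$, with probability tending to $1$ as $q$ grows. Fix $q$ so that it fails with probability at most $\varepsilon_0/2$.

It remains to bound the support. The function $N$ is entire, and all its Taylor coefficients are positive. Let $Z$ be the finite set of points $z_\chi$, which is closed under conjugation. Let $N_\Phi$ be the Taylor polynomial of degree $\Phi$. Let $R_\Phi$ be the real polynomial of degree below $|Z|$ that agrees with $N_\Phi$ on $Z$.

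As $\Phi\to\infty$, the values of $N_\Phi$ on $Z$ tend to $0$, and so do the coefficients of $R_\Phi$. For large $\Phi$, the polynomial $N_\Phi-R_\Phi$ thus has positive coefficients and vanishes on $Z$. After normalization it gives a distribution within $\varepsilon_0/2$ of the original one. ■

We now build a test pair from a uniform matrix $A\in\mathbb F_2^{M\times(n+1)}$, with $M=10^4n$ and columns numbered $0,\dots,n$.

**The linear system.** We use running sums, as do Applebaum et al. (2009). There are binary variables $s_{ij},u_{ij}$ for $1\le i\le M$ and $0\le j\le n$. The *checks* are
$$s_{ij}+s_{i-1,j}\quad(i>1),\qquad u_{ij}+u_{i,j-1}+A_{ij}s_{ij},$$
where $u_{i,-1}=0$. The *readouts* are $u_{1n},\dots,u_{Mn}$ and $s_{1,0}$. Assignments on which all checks vanish correspond to vectors $s\in\mathbb F_2^{n+1}$, and their readouts are $(As,s_0)$.

**The layers.** Take an explicit expander with $R=\Theta(n^3)$ vertices and constant maximum degree $d$, in which every set $U$ of at most $R/2$ vertices has at least $|U|$ outgoing edges (Hoory et al., 2006). Place a copy of the system, called a *layer*, at each vertex. For each variable and each edge, add a check equal to the sum of the two copies at its ends. Choose one layer uniformly at random. Its readouts are *live*, and all other readouts are *blank*.

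**The French words.** Put $\varepsilon_0=10^{-4}/(5d+1)$. Choose a constant $r$ such that, of $r$ independent events of probability at least $0.79$, more than half occur except with probability $\varepsilon_0$. Create $r$ French words for each check in the layered system, and one for each readout in each layer. Each copy of a variable is involved in at most $D=r(d+3)+1$ French words. Apply Lemma 7 with a large $q$.

**The English words.** The sentence $\mathbf e^{(S)}$ has five kinds of words. All except the second kind have a single translation.

1. The first word emits $Sq/2$ copies of the French word of the live readout $s_{1,0}$.
2. Each copy of a variable has a word from Lemma 7, with uniform lexicon on the French words that involve it.
3. Each French word has a *mask* word with $\mathtt n(\phi|e)=(1+\cos(2\pi\phi/q))/q$ for $0\le\phi<q$. For a blank readout, the fertility of the mask is instead uniform on this range.
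4. Each live readout $u_{in}$ has a word of fertility $\nu_iq/2$, where $\nu_i$ is Bernoulli of mean $1/100$.
5. Each French word has $L$ words with fertility $0$ or $q$, equally likely.

These words use finitely many fertility distributions, which do not depend on $n$. Rounding their entries to $n$ bits changes the French distribution by $2^{-\Omega(n)}$, which we ignore.

**Lemma 8** *Under the LPN assumption, for every $c$ this pair has advantage at most $n^{-c}$ if $L$ is a sufficiently large polynomial.*

**Proof:** Words of the first four kinds contribute a bounded amount to each count. By (E2), the words of the fifth kind let us simulate the French sentence from its counts modulo $q$, with error $O(1/\sqrt L)$ per French word. So it suffices to consider these residues.

Let $Y$ be the vector of residues produced by the words of the second and third kinds. Its Fourier coefficient at a frequency $\chi$ is a product over these words. The masks make it vanish unless $\chi$ has entries in $\{0,\pm1\}$ and is zero on blank readouts. Lemma 7 then makes it vanish unless $\chi$ has even sum on the French words of every copy of a variable.

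The distribution of $Y$ is therefore unchanged by adding $q/2$ to all French words of one copy of a variable. It is also unchanged by any shift of the blank readouts.

Take any $s\in\mathbb F_2^{n+1}$. In all layers, apply the first shift to every variable that equals $1$ in the assignment for $s$. The shifts cancel on all checks. Hence $Y$ is invariant under adding $\frac q2(As,s_0)$ to the live readouts. Now let $s$ be uniform. The residues of the whole sentence are distributed as $Y$ with
$$\tfrac q2\,(As+\nu,\ s_0+S)$$
added to the live readouts, where $Y$ is independent of $(s,\nu)$ and can be sampled from the tables.

Apply the LPN assumption to columns $1,\dots,n$ of $A$. It shows that $As+\nu$ is indistinguishable from a uniform vector, even given $A$ and $s_0$. After this replacement, $s_0+S$ is a uniform bit independent of everything else, for either value of $S$. ■

**Lemma 9** *The pair has distance at least $1/2$ for all large $n$.*

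**Proof:** We describe a decoder, not an efficient one, that finds $S$. Call a copy of a variable *regular* if the event in property 2 of Lemma 7 holds for its word. Let $x$ assign to each regular copy its bit, and $0$ to every other copy.

Call a mask *small* if its fertility is at distance less than $0.24q$ from $0$ modulo $q$. Except on blank readouts, the probability of this tends to $0.48+\sin(0.48\pi)/\pi>0.79$ as $q$ grows. We take $q$ large enough that it exceeds $0.79$.

Read a bit from each French count by rounding it modulo $q$ to $0$ or $q/2$. Suppose its mask is small and its at most three variables are regular. The total deviation is then below $q/4$, so we read the value of the check or readout on $x$. On live readouts, $\nu_i$ or $S$ is added to this value.

Read each check by majority over its $r$ words. Call it *faulty* if one of its variables is irregular or at most half of its masks are small. This has probability at most $4\varepsilon_0$, and is independent of all but a bounded number of other such events. The original system has $O(n^2)$ variables and checks. By Chebyshev's inequality and a union bound, with probability $1-o(1)$:

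- for each variable, at most $5\varepsilon_0dR/2$ of its edge checks are faulty;
- for each original check, at most $5\varepsilon_0R$ of its copies are faulty.

For each variable $z$, choose values $\hat x$ for its copies that disagree with the fewest readings of its edge checks. Then $\hat x+x$ changes value across at most $\delta R$ edges, where $\delta=5d\varepsilon_0$. By expansion, $\hat x+x$ equals a constant $c_z$ outside at most $\delta R$ *exceptional* layers.

For an original check, add its reading in each layer to its value on $\hat x$. The result is its value on the assignment $(c_z)$ in all but $(3\delta+5\varepsilon_0)R<R/2$ layers. A majority vote thus gives all check values of $(c_z)$. Find any assignment with these check values, and add it to $\hat x$ in every layer. All checks now vanish on the new constants $(c_z)$, so these correspond to some $s\in\mathbb F_2^{n+1}$.

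We have not yet used the readouts, and the live layer is independent of everything used so far. For a given readout variable, the live copy is irregular or exceptional with probability at most $\varepsilon_0+\delta=10^{-4}$. By Markov's inequality, with probability at least $0.99$ this affects at most $0.01M$ of the readouts $u_{in}$. With probability $1-o(1)$, at most $0.23M$ of them have $\nu_i=1$ or a mask that is not small.

Adding $\hat x$ to these $M$ readings therefore gives $As$ with at most $0.24M$ errors. By Hoeffding's inequality, every nonzero vector has image under $A$ of weight at least $0.49M$, except with probability $2^{n+1}e^{-2n}$. So we recover $s$.

Finally, the reading of the live readout $s_{1,0}$, added to its value under $\hat x$, equals $s_0+S$ except with probability $0.21+10^{-4}$. The total failure probability is below $1/4$ for each value of $S$. ■

Lemmas 1, 8 and 9 together give our second theorem.

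**Theorem 2** *There is an absolute constant $\Phi$ for which the following holds under the LPN assumption. Each of COUNT-3, PROBABILITY-3 and E-DECODING-3 is $1/40$-hard on a source, constructed in randomized polynomial time, in which every English word has fertility at most $\Phi$ and at most $\Phi$ translations. The distortion is uniform and there is no null word.*

## 4 Discussion

Worst-case hardness could have been blamed on exact arithmetic, unnormalized parameters, or sentences that fit the model badly. Under the stated assumptions, none of these explains it. Our algorithms are given the true, normalized parameters, receive sentences drawn from them, and are allowed a constant error. The conclusion applies to hill climbing, Gibbs sampling, restricted alignment spaces, and every other efficient method.

The results also support the view of Udupa and Maji (2006) that fertility is the source of the difficulty. Word order carries no information in our sources, and the language model has at most two sentences. With Poisson fertilities, the posterior factors over French positions and inference is easy. With fertilities at most one, $P(\mathbf f|\mathbf e)$ is a known multiple of a permanent, and the algorithm of Jerrum et al. (2004) applies.

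The hardness of COUNT-3 does not depend on our treatment of colliding positions. Suppose that the whole sentence is discarded after a collision. Multiply each $\mathtt n(\phi|e)$ by $\exp(\phi)$ and renormalize. The posterior over alignments is unchanged, and the distribution of $\mathbf f$ becomes $Q$ reweighted by $m!\exp(m)/m^m\sim\sqrt{2\pi m}$. The length $m$ is concentrated in both constructions, so this moves the distribution by $o(1)$.

The theorems have limits. The tables are designed to be hard and the vocabulary grows with the sentence length, so we make no claim about tables estimated from a particular corpus. The constant in Theorem 2 is large. Hardness of the expectations does not exclude estimating the parameters by a method other than EM. Finally, a Viterbi alignment may carry almost none of the posterior mass, so our arguments do not determine its average-case complexity.

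## 5 Conclusions

For Model 3 with uniform distortion and no null word, inference on model-generated sentences can be hard exactly when one-way functions exist in nonuniform $\mathbf{NC}^1$. Under the LPN assumption, bounding the fertilities by a large constant does not remove the hardness. If these assumptions hold, guarantees for approximate inference must restrict the tables further, even when the model is correct.

Two questions remain. Does the equivalence of Theorem 1 hold with bounded fertility? What is the smallest maximum fertility at which average-case hardness appears?
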